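# ASYMPTOTIC NORMALITY, AND ITS FAILURE, FOR LINEAR COMBINATIONS OF FUNCTIONS OF PARETO ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider an i.i.d. sample $X_1,\dots,X_N$ from a density $f$ on $[0,1]^d$. Order points coordinatewise, and call a totally ordered set a *chain*. The *rank* $R_i$ is the size of the largest chain of observations whose top element is $X_i$. Thus the minimal observations have rank 1, those which become minimal when these are removed have rank 2, and so on. The $k$th of these Pareto layers plays the part of the $k$th order statistic. For a function $g$ and constants $c_{Nk}$ put

$$T_N=N^{-1}\sum_{i=1}^N c_{N,R_i}\,g(X_i).\tag{1.1}$$

When $d=1$ this is the statistic of Shorack [17], who gave conditions for its asymptotic normality at the rate $N^{1/2}$.

**Remark.** Increasing transformations of the coordinates preserve ranks. Arbitrary continuous marginals are therefore allowed, with $f$ the copula density.

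We prove that the behavior of (1.1) depends on the dimension.

*In the plane the statistic is asymptotically normal at the rate $N^{5/12}$.* Let $f$ be positive and $C^2$ on the closed square, $g$ bounded and measurable, and the weights uniformly bounded and of uniformly bounded variation. Set

$$T_N^*=N^{5/12}(T_N-ET_N),\qquad \sigma_N^2=\operatorname{Var}T_N^*.$$

Then $\sigma_N$ is bounded and $T_N^*$ is asymptotically $N(0,\sigma_N^2)$ (Theorem 5.1). If $g$ is locally bounded away from 0 and the weights are monotone and vary in the bulk of the sample, then $\sigma_N$ is also bounded below (Theorem 6.1). The ranks are governed by a variational problem whose maximizers can be non-unique or degenerate, so that the limiting layers have corners. No hypothesis is made to exclude this.

*For $d\ge6$ normality fails.* Let $f\equiv1$, let $g$ be bounded, and let the weights come from a score function with bounded continuous derivative. Then $N^{1/d}T_N$ is tight after centering. Up to an arbitrarily small error it is a function of the $O_p(1)$ observations nearest the origin, even if these receive weight zero. For nonnegative $g$ and nondecreasing scores, outside a degenerate case, no normalization yields a normal limit (Theorem 8.1).

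We prove convergence of $\sigma_N$ only for $f\equiv1$. For $d\ge6$ we treat all subsequential limits but do not show that they coincide. Dimensions 3, 4 and 5 are left open.

Section 2 reduces $T_N$ to integrals over the layers of a Poisson process. Section 3 treats the variational problem, and Section 4 locates the longest chains. Section 5 shows that the displacement of a layer, which has size $N^{-1/3}$, decorrelates over distances $N^{-1/6}$; averaging produces the exponent $\frac13+\frac1{12}$. Sections 6 and 7 concern the variance and vectors of statistics, and Section 8 concerns high dimensions. Earlier work and borrowed ideas are discussed in Section 9.

**2. The basic identity.** Until Section 8 we take $d=2$ and $n=N^{1/2}$. The point $p=(t+z,t-z)$ is written $\langle t,z\rangle$, and $t(p)$ is called its *time*. Put $b_1=c_{N1}$ and $b_k=c_{Nk}-c_{N,k-1}$ for $2\le k\le N$. We assume:

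(C1) $f$ is the restriction to $[0,1]^2$ of a positive $C^2$ function.

(C2) $g$ is bounded and measurable, and $\sup_N\sum_k|b_k|<\infty$.

Extend $g$ by zero. Extend $f$ to the plane so that $F=\log f$ and its first two derivatives are bounded. Let $\Pi$ be a Poisson process with intensity $n^2f$. Our estimates for $\Pi$ in Sections 2–5 depend on $f$ and $g$ only through these bounds, and hold for all large real $n$.

The letter $r$ denotes an arbitrarily large exponent, on which the constants $c,C$ may depend. "With high probability" means with probability $1-O(n^{-r})$.

For $q\le q'$ let $L(q,q')$ be the size of the largest chain of $\Pi$ in $[q,q']\setminus\{q\}$, and let $L(p)=L(0,p)$. The *polygon* of such a chain is the broken line from $q$ through its points to $q'$. We have $L(q,q')\ge L(q,a)+L(a,q')$ for $q\le a\le q'$, with equality if $a$ is on the polygon of a longest chain.

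Define $L_N$ in the same way from the sample, and let $P_N$ be the empirical measure. Since $R_i=L_N(X_i)$,

$$T_N=\sum_k b_k\int g\,1\{L_N\ge k\}\,dP_N.\tag{2.1}$$

We shall replace the integrals in (2.1) by

$$V_k=\iint gf\,1\{L\ge k\}\,dx\,dy .$$

**Lemma 2.1.** *With high probability, $L(p+\langle C\Delta/n,0\rangle)\ge L(p)+\Delta$ for all $p\ge0$ in a given bounded set and all $n^{1/20}\le\Delta\le n$.*

**Proof.** The square between the two points contains a diagonal run of at least $C\Delta-2$ cells of the grid $n^{-1}\mathbb Z^2$. Cells are occupied independently, each with probability at least $c$. Apply Chernoff's bound to each of the polynomially many runs. □

**Lemma 2.2.** *The sample and $\Pi$ can be coupled so that $\|T_N-\sum b_kV_k\|_2\le Cn^{-19/20}$.*

**Proof.** Both statistics are bounded, so a bound with high probability suffices. Let $P$ denote the law of $X_1$. By Bernstein's inequality,

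$$\Big|\int_Qg\,d(P_N-P)\Big|+|(P_N-P)(Q)|\le C2^{-j}n^{-1}\log n$$

for all dyadic squares $Q$ of side $2^{-j}\ge1/(2n)$. An upper set splits at most one half-open dyadic square on each diagonal of a given generation. It is therefore a disjoint union of at most $C2^j$ squares of each side $2^{-j}$, together with a subset of $Cn$ squares of the smallest side. Hence replacing $P_N$ by $P$ in (2.1) costs at most $Cn^{-1}\log^2n$.

Now realize $\Pi\cap[0,1]^2$ as $\{X_1,\dots,X_M\}$, with $M$ an independent Poisson$(N)$ variable. With high probability $|M-N|\le n\log n$. Also no chain has more than $Cn$ points, since the expected number of chains of size $j$ is at most $(CN)^j/(j!)^2$.

For each point of the larger sample fix a longest chain ending there. The smaller sample is a uniformly chosen subset of the larger one. So the chance that this chain loses $j$ or more points is at most $(C\log n)^j/j!$. Thus $|L-L_N|\le n^{1/20}$ on the square with high probability. By Lemma 2.1 the set $\{|L-k|\le n^{1/20}\}$ has area at most $Cn^{-19/20}$ in the square. □

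**3. Some definitions.** A *path* $\gamma$ is the graph of a 1-Lipschitz function $z(t)$, that is, an increasing curve. Its *length* is

$$|\gamma|=2\int\sqrt{f\,(1-\dot z^2)}\,dt .$$

Let $\ell(q,q')$ be the supremum of the lengths of paths from $q$ to $q'$, and put $u(p)=\ell(0,p)$. When $f\equiv1$ we write $h$ for $\ell$; it is twice the square root of the area of $[q,q']$. Clearly

$$c\,h(0,p)\le u(p)\le C\,h(0,p),\qquad u(p+\langle a,0\rangle)\ge u(p)+ca\quad(a\ge0).\tag{3.1}$$

An *extremal* is a solution of the Euler equation, which can be written

$$\dot z=\tanh\omega,\qquad \dot\omega=-\tfrac12(F_z+F_t\tanh\omega).\tag{3.2}$$

The right sides are bounded and Lipschitz. The *ray* $\zeta_\theta$ is the extremal with $z(0)=0$ and $\omega(0)=\theta$. By Gronwall's inequality there is $t_0>0$ such that, for $t,\theta,\theta'$ in bounded sets,

$$|\dot\zeta_\theta(t)-\dot\zeta_{\theta'}(t)|\le C|\theta-\theta'|,\qquad |\zeta_\theta(t)-\zeta_{\theta'}(t)|\ge ct|\theta-\theta'|\ \text{ if }0\le t\le t_0.\tag{3.3}$$

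After time $t_0$ the rays may cross or focus.

Fix a small $\kappa>0$, on which constants may depend. Arrange that $t_0\le\kappa/4$, and put

$$\Omega_\kappa=\{\langle t,z\rangle:\ \kappa\le t\le1/\kappa,\ |z|\le(1-\kappa)t\}.$$

A nearly longest path need not be close to a longest one. It is, however, always close to some ray.

**Lemma 3.1.** *There is $\theta_0$ with the following properties for all $p\in\Omega_{\kappa/2}$. The value $u(p)$ is attained by a ray with $|\theta|\le\theta_0$. If a path $z$ from 0 to $p$ has length at least $u(p)-\eta$, then for some $|\theta|\le\theta_0$*

$$\int_0^{t(p)}(\dot z-\dot\zeta_\theta)^2\,dt\le C\eta .$$

**Proof.** Since $\dot\omega$ is bounded, there is $\theta_0$ such that an extremal having $|\dot z|\le1-\kappa/4$ at some time in $[0,2/\kappa]$ has $|\omega|\le\theta_0$ throughout that interval.

Let $\varphi(v)=2\sqrt{1-v^2}$ for $|v|\le\tanh(\theta_0+1)$. Continue $\varphi$ to $\mathbb R$ as a $C^2$ function with constant second derivative on either side. Then $-C\le\varphi''\le-2$, and $\varphi(v)\ge2\sqrt{1-v^2}$ on $[-1,1]$. Put $\Phi(t,z,v)=\sqrt f\,\varphi(v)$, and let $\mathsf v(t,z,\cdot)$ be the inverse of $\Phi_v(t,z,\cdot)$. The Euler system for $\Phi$ is locally Lipschitz:

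$$\dot z=\mathsf v(t,z,\pi),\qquad\dot\pi=\Phi_z(t,z,\mathsf v(t,z,\pi)).\tag{3.4}$$

By the direct method, $I(z)=\int\Phi\,dt$ has a maximizer among $H^1$ curves from 0 to $p$. As $\Phi$ has quadratic growth, the maximizer solves (3.4). At some time its slope is $z(p)/t(p)$. By uniqueness for (3.4) and the choice of $\theta_0$, it is a ray along which $\varphi$ is unmodified. Hence $\max I=u(p)$, and the first assertion follows.

For the given path let $P(t)=\Phi_v-\int_0^t\Phi_z$, a bounded function with mean $\bar P$. Put $a(t)=\int_0^t(P-\bar P)$, which vanishes at both ends. For $0\le\epsilon\le1$,

$$\eta\ge I(z+\epsilon a)-I(z)\ge(\epsilon-C\epsilon^2)\|\dot a\|_2^2 .$$

Thus $\|\dot a\|_2^2\le C\eta$. With $\pi=\bar P+\int_0^t\Phi_z$, the pair $(z,\pi)$ solves (3.4) with $\pi+\dot a$ in place of $\pi$ on the right.

If $\eta$ is small, Gronwall's inequality shows that the exact solution $\zeta$ with the same initial values exists up to $t(p)$ and satisfies $\|\dot z-\dot\zeta\|_2^2\le C\eta$. Its mean slope is then at most $1-\kappa/4$ in absolute value, so it is a ray with $|\theta|\le\theta_0$. If $\eta$ is not small, take $\theta=0$. □

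In particular $u$ is Lipschitz on $\Omega_{\kappa/2}$: to reach a nearby point, follow the maximizing ray to the new time and add a linear function of $t$.

**Definition 3.1.** Let $\Theta=n^{-1/3}\mathbb Z\cap[-\theta_0,\theta_0]$, and put

$$\delta(p,\theta)=n^{1/3}|z(p)-\zeta_\theta(t(p))|,\qquad D(p,p')=\min_{\theta\in\Theta}[\delta(p,\theta)+\delta(p',\theta)],$$

$$m(p)=1+\sum_{\theta\in\Theta}(1+\delta(p,\theta))^{-2}.$$

Say that $\tilde p$ is *near* $p$ if $|\tilde p-p|\le n^{-1/3}$. For $\lambda\ge1$, let $\mathcal D(p,\lambda)$ be the set of $q$ such that, for some $\tilde p$ near $p$,

$$0\le q\le\tilde p,\qquad u(q)+\ell(q,\tilde p)\ge u(\tilde p)-\lambda n^{-2/3}.$$

The number $m(p)$ measures focusing: at most $(1+W)^2m(p)$ values $\theta\in\Theta$ have $\delta(p,\theta)\le W$. By (3.3), we may take $\theta\in\Theta$ in Lemma 3.1 whenever $\eta\ge n^{-2/3}$.

**Lemma 3.2.** *Let $p,p'\in\Omega_\kappa$.*

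(a) *If $q\in\mathcal D(p,\lambda)$, some $\theta\in\Theta$ has $\delta(p,\theta)\le C\sqrt\lambda$ and $\delta(q,\theta)\le C\sqrt{\lambda t(q)}$.*

(b) *If $s\le t_0$ and $\mathcal D(p,\lambda)\cap\mathcal D(p',\lambda)$ meets $\{t\ge s\}$, then $D(p,p')\le C\sqrt{\lambda/s}$.*

(c) *If $u(p)=u(p')$, then $n^{1/3}|z(p)-z(p')|\le CD(p,p')$.*

**Proof.** For (a), apply Lemma 3.1 and Schwarz's inequality to a nearly longest path through $q$.

For (b), take one nearly longest path from 0 to the common point, and continue it in two ways. Lemma 3.1 gives $\theta,\theta'\in\Theta$ with $\delta(p,\theta),\delta(p',\theta')\le C\sqrt\lambda$. At time $s$ both rays are within $C\sqrt{\lambda s}\,n^{-1/3}$ of the common path. By (3.3), $|\theta-\theta'|\le C\sqrt{\lambda/s}\,n^{-1/3}$, and (b) follows.

In (c) we may assume that $e=n^{-1/3}D(p,p')$ is small. On the ray attaining $D$, the values of $u$ at times $t(p)$ and $t(p')$ differ by at most $Ce$. Since $u$ increases along this ray at rate at least $c$, we get $|t(p)-t(p')|\le Ce$. Therefore $|z(p)-z(p')|\le Ce$. □

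**4. The location of longest chains.** Let $H$ denote $L$ for a Poisson process of unit intensity. We use the following theorem of Dauvergne and Virág ([9], Theorem 1.7 and (1.8)). As $\xi\to\infty$,

$$\xi^{-1}\big[H(\langle\xi^3s,\xi^2a\rangle,\langle\xi^3t,\xi^2b\rangle)-2\xi^3(t-s)\big]\to\mathcal L(a,s;b,t)\tag{4.1}$$

in law, uniformly on compact subsets of $\{s<t\}$. The limit, called the directed landscape, is continuous, and $\mathcal L(0,0;0,1)$ has the GUE Tracy–Widom law. The supremum of the absolute value of the left side over such a compact set has moments of every order, bounded for large $\xi$.

**Lemma 4.1.** *Let $\rho,W\ge1$ and $\mathcal R=\{|t|\le\rho,\ |z|\le W\rho^{2/3}\}$.*

(a) *The variable $Z=\rho^{-1/3}\sup\{|H-h|(q,q'):q\le q'\text{ in }\mathcal R\}$ satisfies $EZ^r\le CW^2$.*

(b) *Fix $c_1,C_1>0$. Outside an event of probability $CW^{-r}$, every longest chain joining two points of $\mathcal R$ that have $|z|\le C_1\rho^{2/3}$ and are at least $c_1\rho$ apart in time lies in $\mathcal R$.*

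**Proof.** (a) Take $r\ge10$. To each pair $q\le q'$ with $h(q,q')=2\xi^3>0$ attach a *frame*: the coordinates, obtained by a translation and a map $(x,y)\mapsto(\alpha x,y/\alpha)$, in which the pair is $0,\langle\xi^3,0\rangle$. These maps preserve area and order.

In this frame let $B=\{|t|\le\xi^3/4,\ |z|\le\xi^2\}$. Let $M(q,q')$ be the supremum of $|H-h|$ over $B\times(B+\langle\xi^3,0\rangle)$. By the theorem just quoted, $EM^r\le C\xi^r$ for $\xi\ge\xi_0$.

Suppose $\xi\ge2\xi_0$ and let $\epsilon$ be a small absolute constant. Consider the pairs $(a,a')\in\epsilon B\times(\epsilon B+\langle\xi^3,0\rangle)$. They form a set of measure $c\xi^{10}$. Their parameters $\xi(a,a')$ are $\xi(1+O(\epsilon))$, and their frames differ from that of $(q,q')$ by $\alpha=1+O(\epsilon/\xi)$. So each has $M(a,a')\ge|H-h|(q,q')$.

These pairs lie in $C\mathcal R$. Indeed, if $q'-q=\langle\Delta t,\Delta z\rangle$, the half-axes of $B$ in the original coordinates are $(q'-q)/4$ and $\xi^{-1}\langle\Delta z,\Delta t\rangle$. Here $\Delta t/\xi\le C\rho^{2/3}$ if $|\Delta z|\le\Delta t/2$, while $\Delta t\le4W\rho^{2/3}$ otherwise. Hence

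$$|H-h|^r(q,q')\le C\iint_{a,a'\in C\mathcal R,\ \xi(a,a')\ge\xi_0}M(a,a')^r\,\xi(a,a')^{-10}\,da\,da'.$$

The right side does not depend on $(q,q')$. Its mean is at most $C|\mathcal R|^2\rho^{(r-10)/3}\le CW^2\rho^{r/3}$.

For a pair with $\xi<2\xi_0$, move $q'$ forward a bounded distance until $\xi=2\xi_0$, and use monotonicity of $H$.

(b) We have $2\Delta t-2\Delta z^2/\Delta t\le h\le2\Delta t-\Delta z^2/\Delta t$. If the polygon reaches a side $|z|=W\rho^{2/3}$ at $a$, it follows that

$$h(q,q')-h(q,a)-h(a,q')\ge(cW^2-C)\rho^{1/3}.$$

The same expression in $H$ vanishes. Thus $3Z\ge cW^2-C$, and (a) applies. □

A *tube* of width $w$ about $\zeta$ is a set $\{|z-\zeta(t)|\le w\}$ over an interval of time.

**Lemma 4.2.** *Let $\zeta$ be an extremal, with $t,z,\omega$ confined to fixed bounded sets. Fix $c_1,c_2,C_1>0$.*

(a) *Consider a tube of duration $s$ and bounded width $Wn^{-1/3}$. There is $Z$ with $EZ^r\le C(1+W^2)$ such that any chain in the tube, between points $q\le q'$ of the tube, has size at most*
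$$n\ell(q,q')+(CW^2s+Z)n^{1/3}.$$

(b) *Outside an event of probability $C\lambda^{-r}$, every path $\gamma$ of duration at least $c_1$ in the tube of width $C_1n^{-1/3}$ satisfies $L(q,q')\ge n|\gamma|-\lambda n^{1/3}$, where $q,q'$ are its ends.*

(c) *Let $\gamma$ be an arc of $\zeta$ of duration $c_1$, and let $A>0$. For large $n$, with probability at least $c(A)>0$, the tube of width $c_2n^{-1/3}$ contains a chain between the ends of $\gamma$ of size at least $n|\gamma|+An^{1/3}$.*

**Proof.** Prolong $\zeta$ across a large fixed square. Choose $F_1(x)$ and $F_2(y)$ so that, along $\zeta$,

$$F_1'=F_x,\qquad F_2'=F_y,\qquad F_1+F_2=F.$$

Then $F-F_1-F_2$ has bounded second derivatives and vanishes on $\zeta$ together with its gradient. It is therefore $O(w^2)$ within distance $w$ of $\zeta$.

The map $\Psi=(\int e^{F_1}dx,\int e^{F_2}dy)$ is bi-Lipschitz and preserves order. By (3.2), $F_1-F_2+2\omega$ is constant along $\zeta$. Since $\dot x/\dot y=e^{2\omega}$, we can choose the constants of integration so that $\Psi$ takes $\zeta$ to the diagonal. In the strip of width $O(w)$ about the diagonal:

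- $\Psi(\Pi)$ has intensity $n^2e^{O(w^2)}$;
- the length of a path and the $f\equiv1$ length of its image agree up to a factor $e^{O(w^2)}$.

(a) Take $w=Wn^{-1/3}$. Add points in the strip to reach constant intensity $n^2e^{Cw^2}$, and extend this process homogeneously outside. Lemma 4.1(a), with $\rho=Cn$, bounds the chain by $ne^{Cw^2}h(\Psi q,\Psi q')+Zn^{1/3}$. The preimage of the straight segment shows that $h(\Psi q,\Psi q')\le e^{Cw^2}\ell(q,q')$. Finally $\ell(q,q')\le Cs$.

(b) We may assume $C\le\lambda\le Cn^{2/3}$. Take $W=c\sqrt\lambda$ and $w=Wn^{-1/3}$. Thin to intensity $n^2e^{-Cw^2}$ in the strip of width $w$, and extend homogeneously. By Lemma 4.1(b), outside the permitted event the longest chains of the new process stay in the strip, and so consist of points of $\Psi(\Pi)$. Their size is at least $n|\gamma|-(CW^2+Z)n^{1/3}$, with $EZ^r\le CW^2$. For small $c$ this gives (b).

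(c) Thin in the same way, with $w=cn^{-1/3}$, and cut the diagonal segment into $j$ equal parts. By (4.1), for large $n$ the longest chain across one part exceeds its value of $h$ by $c(n/j)^{1/3}$ with probability at least $2c_0$, where $c_0>0$ is absolute. By Lemma 4.1(b), with $W$ of order $j^{2/3}$, it leaves the strip with probability at most $c_0$ when $j$ is large. The parts are independent. So with probability at least $c_0^j$ there is a chain of size $n|\gamma|+(cj^{2/3}-C)n^{1/3}$ or more. Choose $j$ large. □

For $p\in\Omega_\kappa$ let $\mathcal E(p,\lambda)$ be the event that, for every $\tilde p$ near $p$,

$$|L(\tilde p)-nu(\tilde p)|\le\lambda n^{1/3}$$

and the polygon of every longest chain from 0 to $\tilde p$ lies in $\mathcal D(p,\lambda)$.

**Theorem 4.1.** *For $p\in\Omega_\kappa$ and $1\le\lambda\le n^{2/3}$ we have $P(\mathcal E(p,\lambda)^c)\le Cm(p)\lambda^{-r}$.*

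**Proof.** A maximizing ray to $\tilde p$ lies within $Cn^{-1/3}$ of some $\zeta_\theta$ with $\theta\in\Theta$ and $\delta(p,\theta)\le C$. There are at most $Cm(p)$ such $\theta$. By Lemma 4.2(b) we may therefore assume that

$$L(\tilde p)\ge nu(\tilde p)-\tfrac12\lambda n^{1/3}\quad\text{for all }\tilde p\text{ near }p.\tag{4.2}$$

Let $s\le t_0/2$ be a constant, chosen below. Let $\gamma$ be the polygon of a chain from 0 to $\tilde p$. Mark its points at times $0,s,2s,\dots$, its end point, and one further point $q$. Define $\Lambda_q\ge0$ by requiring that the sum of $\ell$ over consecutive marked points be $u(\tilde p)-\Lambda_qn^{-2/3}$. Put $\Lambda=\sup_q\Lambda_q$. We claim that, outside an event of the permitted probability, every such chain has size at most

$$nu(\tilde p)+\big[\tfrac12\max(\Lambda,\lambda)-\Lambda\big]n^{1/3}.\tag{4.3}$$

This gives the upper bound for $L$. Together with (4.2) it forces $\Lambda\le\lambda$ for a longest chain. The polygon is then in $\mathcal D(p,\lambda)$, by superadditivity of $\ell$.

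To prove the claim, let $\mu$ be the least of $\lambda,2\lambda,4\lambda,\dots$ that is at least $\Lambda$. Put $w=\sqrt\mu\,n^{-1/3}$, which is bounded. For each $q$ there is a path through the marked points of length at least $u(\tilde p)-2w^2$. By Lemma 3.1 its derivative is within $Cw$ in $L^2$ of that of a ray.

All these rays pass within $Cw$ of one marked point with time in $[t_0/2,t_0]$. By (3.3), a single $\theta\in\Theta$ therefore serves for all $q$, and $\delta(p,\theta)\le C\sqrt\mu$. So $e=\gamma-\zeta_\theta$ satisfies

$$|e|\le Cw,\qquad |e(t)-e(is)|\le Cw\sqrt s\quad(is\le t\le(i+1)s),$$

with constants independent of $s$.

For each integer $|l|\le C/\sqrt s$, start an extremal at time $is$ from $\zeta_\theta(is)+lw\sqrt s$, with the same $\omega$ as $\zeta_\theta$. For a time $s$ it stays within $Cws$ of the corresponding translate of $\zeta_\theta$. Thus the $i$th piece of $\gamma$ lies in a tube of width $Cw\sqrt s$ about one of these extremals.

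For given $\mu$ this is a nonrandom family of at most $C(s)\mu\,m(p)$ tubes. All their variables $Z$ from Lemma 4.2(a) are at most $\mu s^2$, except with probability $C(s)m(p)\mu^{2-r}$. These probabilities can be summed over $\mu$.

Adding the bounds of Lemma 4.2(a) over the at most $C/s$ pieces, the size of the chain is at most

$$nu(\tilde p)+(C\mu s-\Lambda_q)n^{1/3}\quad\text{for every }q,$$

with $C$ independent of $s$. Choose $s$ so that $Cs\le\frac14$. Since $\mu\le2\max(\Lambda,\lambda)$, we obtain (4.3). □

**5. Limiting distribution of $T_N^*$.** Fix a small $\beta>0$, and consider first the levels $\beta n\le k\le n/\beta$. For $|z|\le\frac12$ let $p=p_k(z)$ be the point with $z(p)=z$ and $nu(p)=k$. By (3.1) we can choose $\kappa$ so that all these points lie in $\Omega_\kappa$.

By Lemma 3.2(c), for fixed $k$ and $\theta\in\Theta$ the set $\{z:\delta(p_k(z),\theta)\le W\}$ has diameter at most $CWn^{-1/3}$. Since $|\Theta|\le Cn^{1/3}$,

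$$\int m(p_k(z))\,dz\le C.\tag{5.1}$$

Thus focusing is bounded on average, which is all we shall need.

Put $\tau_p=\inf\{t:L(\langle t,z\rangle)\ge k\}$ and

$$Y_p=2n^{2/3}\int_{\tau_p}^{t(p)}(gf)(\langle t,z\rangle)\,dt .$$

As $dx\,dy=2\,dt\,dz$,

$$n^{5/6}(V_k-EV_k)=n^{1/6}\int(Y_{p_k(z)}-EY_{p_k(z)})\,dz.\tag{5.2}$$

Write $E_A$ for conditional expectation given $\Pi\cap A$, so that $E_AE_B=E_{A\cap B}$. Let $O_s=\{t\ge s\}$.

**Lemma 5.1.** *For $1\le\lambda\le n^{1/4}$ and $n^{-5/8}\le s\le t_0$,*

$$E|Y_p|^r\le Cm(p),\tag{5.3}$$

$$\|Y_p-E_{\mathcal D(p,\lambda)}Y_p\|_2\le Cm(p)^{1/4}\lambda^{-r},\tag{5.4}$$

$$\|Y_p-E_{O_s}Y_p\|_2\le Cm(p)^{1/4}s^{5/16}.\tag{5.5}$$

**Proof.** On $\mathcal E(p,\lambda)$, (3.1) gives $|\tau_p-t(p)|\le C\lambda n^{-2/3}$, and so $|Y_p|\le C\lambda$. Also $|Y_p|\le Cn^{2/3}$ always. Theorem 4.1 now yields (5.3). In particular $\|Y_p\|_4\le Cm(p)^{1/8}$.

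On the same event $\tau_p$ is unchanged if all points outside $\mathcal D(p,\lambda)$ are deleted. Compute $Y_p$ after this deletion and truncate it at $\pm C\lambda$. The $L^2$ error is at most

$$(\|Y_p\|_4+C\lambda)\,P(\mathcal E(p,\lambda)^c)^{1/8},$$

which proves (5.4).

For (5.5), obtain $\Pi'$ by resampling $\Pi$ on $\{t<s\}$, and take $\lambda=s^{-1/100}$. Suppose $\mathcal E(p,\lambda)$ holds for both processes. The polygons of their longest chains to points near $p$ then cross time $s$ in the set $Q=\mathcal D(p,\lambda)\cap\{t=s\}$.

By Lemma 3.2(a), $Q$ is covered by at most $C\lambda^{3/2}s^{-1/6}m(p)$ intervals of length $cs(ns)^{-1/3}$. Also $Q/s\subset\Omega_{\kappa'}$ for a constant $\kappa'$, since $\sqrt{\lambda/s}\,n^{-1/3}\to0$.

The dilated process $\Pi/s$ has intensity $(ns)^2f(s\,\cdot)$. By the second inequality in (3.3), its function $m$ is bounded at time 1. Apply Theorem 4.1 to it once for each interval, and do the same for $\Pi'/s$. Outside an event of probability $Cm(p)s^r$,

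$$|L-L'|\le\Delta:=2\lambda(ns)^{1/3}\quad\text{on }Q.$$

The processes agree after time $s$, so $|L-L'|\le\Delta$ at all points near $p$. Lemma 2.1 gives $|\tau_p-\tau'_p|\le C\Delta/n$. Hence $|Y_p-Y'_p|\le C\lambda s^{1/3}\le Cs^{5/16}$. The exceptional events have total probability at most $Cm(p)s^r$, and contribute at most $Cm(p)^{1/4}s$ in $L^2$. □

**Lemma 5.2.** *For each $p$ let $G_p$ be either $Y_p$ or $Y_p-E_{A(p)}Y_p$, where the $A(p)$ are any nonrandom Borel sets. Then*

$$|\operatorname{Cov}(G_p,G_{p'})|\le C[m(p)m(p')]^{1/4}(1+D(p,p'))^{-9/8}.\tag{5.6}$$

**Proof.** The operators $E_A$ are commuting orthogonal projections. So $\|G_p\|_2\le Cm(p)^{1/4}$, and $G_p$ satisfies (5.4) and (5.5). We may assume that $D=D(p,p')$ is large.

Take $s=D^{-9/5}$ and $\lambda=D^{1/10}$, which are admissible because $D\le Cn^{1/3}$. By orthogonality,

$$\operatorname{Cov}(G_p,G_{p'})=\operatorname{Cov}(E_{O_s}G_p,E_{O_s}G_{p'})+E\big[(G_p-E_{O_s}G_p)(G_{p'}-E_{O_s}G_{p'})\big].$$

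The last term obeys (5.6), since $s^{5/8}=D^{-9/8}$. By (5.4), at an acceptable cost we may replace $O_s$ in the first term by $O_s\cap\mathcal D(p,\lambda)$ and $O_s\cap\mathcal D(p',\lambda)$ respectively. These sets are disjoint by Lemma 3.2(b), because $\sqrt{\lambda/s}=D^{19/20}$. The resulting covariance is zero. □

Lemmas 5.2 and 3.2(c) show that, for each level $k$ and each measurable set $B$ of values of $z$,

$$\operatorname{Var}\Big(n^{1/6}\int_BY_{p_k(z)}\,dz\Big)\le C\int_Bm(p_k(z))^{1/2}\,dz.\tag{5.7}$$

In view of (5.1) and (5.2),

$$\operatorname{sd}(V_k)\le C(\beta)n^{-5/6}\qquad(\beta n\le k\le n/\beta).\tag{5.8}$$

**Lemma 5.3.** *For small $\beta$ and $k\notin[\beta n,n/\beta]$ we have $\operatorname{sd}(V_k)\le C\beta n^{-5/6}+Cn^{-1}\log n$, with $C$ independent of $\beta$.*

**Proof.** For $k>n/\beta$, comparison with a homogeneous process shows that $V_k=0$ with high probability.

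Let $n^{1/2}\le k<\beta n$ and $\rho=k/n$. If $A$ is a large constant, the same comparison gives $P(L(x,y)<k)=O(n^{-r})$ whenever $xy>A\rho^2$. The rest of the square is covered by $O(\log(1/\rho))$ rectangles $[0,a]\times[0,b]$ with $a,b\le1$ and $ab=2A\rho^2$.

Divide $g$ among these rectangles and rescale each to the unit square. This preserves the bounds on $F$ and replaces $n$ by $\sqrt{2A}\,k$. By (5.8) with a fixed $\beta$, each rectangle contributes at most $C\rho^2k^{-5/6}=C\rho^{7/6}n^{-5/6}$ to the standard deviation. Their sum is at most $C\beta n^{-5/6}$.

For $k<n^{1/2}$, the variable $V_k$ differs from a constant by at most $C$ times the area of $\{L<n^{1/2}\}$ in the square. By the preceding comparison this area has $L^2$ norm $O(n^{-1}\log n)$. □

**Theorem 5.1.** *Let $d=2$ and assume* (C1) *and* (C2). *Then $\sigma_N$ is bounded, and the Lévy distance between the law of $T_N^*$ and $N(0,\sigma_N^2)$ tends to zero.*

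**Proof.** Note that $N^{5/12}=n^{5/6}$. Boundedness follows from Lemma 2.2, (5.8), Lemma 5.3 and Minkowski's inequality.

For fixed $\beta,M,\lambda,s$ put $A(p)=\mathcal D(p,\lambda)\cap O_s$ and, with $p=p_k(z)$,

$$S=n^{1/6}\sum_{\beta n\le k\le n/\beta}b_k\int_{m(p)\le M}(E_{A(p)}Y_p-EY_p)\,dz .$$

We can make $\limsup\|T_N^*-S\|_2$ as small as we wish, in three steps.

First choose $\beta$, using Lemmas 2.2 and 5.3. Next choose $M$: by (5.7) and (5.1), the set $\{m>M\}$ contributes a variance of at most $CM^{-1/2}$ at each level. Finally, let $G_p=Y_p-E_{A(p)}Y_p$. At one level, the covariance of $G_p$ and $G_{p'}$ is bounded in absolute value by

$$C[m(p)m(p')]^{1/4}\min\big\{(\lambda^{-1}+s^{5/16})^2,\ (1+n^{1/3}|z-z'|)^{-9/8}\big\}.$$

So the remaining error is small, uniformly in $k$ and large $n$, if $\lambda$ is large and $s$ is small.

It remains to consider $S$. The joint cumulant of $E_{A(p_1)}Y_{p_1},\dots,E_{A(p_j)}Y_{p_j}$ is bounded, by (5.3). It vanishes unless the intersection graph of the sets $A(p_i)$ is connected.

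Fix $p$ with $m(p)\le M$. By Lemma 3.2(b), if $A(p')$ meets $A(p)$ then $\delta(p',\theta)\le C\sqrt{\lambda/s}$ for one of at most $CM\lambda/s$ values of $\theta$. On each level, such $p'$ therefore occupy a set of $z$-measure $O(n^{-1/3})$. Integrating along spanning trees, the $j$th cumulant of $S$ is

$$O(n^{j/6}n^{-(j-1)/3}),$$

which tends to zero for $j\ge3$. Thus $S$ has a normal limit along every subsequence on which its variance converges. The $L^2$ approximation transfers this conclusion to $T_N^*$. □

**6. The variance.** The following condition ensures that the rate is exact.

(C3) $g$ has a positive lower bound on each compact subset of $(0,1)^2$; $c_{Nk}$ is monotone in $k$; and $\liminf|c_{N,[a'n]}-c_{N,[an]}|>0$ for some $0<a<a'<u((1,1))$.

For example, the weights $c_{Nk}=1\{k>\alpha n\}$ with $0<\alpha<u((1,1))$, which trim the first layers, are allowed.

**Theorem 6.1.** *Let $d=2$ and assume* (C1)–(C3). *Then $\operatorname{Var}T_N$ has exact order $N^{-5/6}$, and $(T_N-ET_N)/\operatorname{sd}(T_N)$ converges in law to $N(0,1)$.*

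**Proof.** We may assume $b_k\ge0$ for $k\ge2$. By Theorem 5.1 and Lemmas 2.2 and 5.3, it suffices to bound below the variance of $S=n^{5/6}\sum_{k\ge2}b_kV_k$.

Let $A$ be a large constant. For $\theta\in\Theta$ let $I_\theta$ be the indicator of the event in Lemma 4.2(c), for the arc of $\zeta_\theta$ over $[t_0/2,t_0]$. If $c_2$ is small the tubes are disjoint by (3.3), so the $I_\theta$ are independent. Bessel's and Schwarz's inequalities give

$$\operatorname{Var}S\ge\sum_\theta\operatorname{Cov}(S,I_\theta)^2\ge cn^{-1/3}\Big(\sum_\theta\operatorname{Cov}(S,I_\theta)\Big)^2.\tag{6.1}$$

Formula (5.2) is valid at every level. Each $Y_p$ and each $I_\theta$ is an increasing function of $\Pi$, so their covariances are nonnegative by the Harris–FKG inequality [14].

Choose $z_0>0$ so that the points $p_k(z)$ with $an\le k\le a'n$ and $|z|\le z_0$ lie in a compact subset of the open square. By (5.1) there is $M$ such that, on each of these levels, $m(p)\le M$ for a set of such $z$ of measure at least $z_0$. In view of (6.1), it suffices to find for each such $p$ a $\theta$ with $\operatorname{Cov}(Y_p,I_\theta)\ge c$.

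Take $\theta\in\Theta$ within $n^{-1/3}$ of the parameter of a maximizing ray to $p$. Let $\Psi$ be the map of Lemma 4.2 for $\zeta_\theta$, with $\Psi(0)=0$. Then $u(p)\le2t(\Psi p)+Cn^{-2/3}$.

Put $p^-=p-\langle c_3An^{-2/3},0\rangle$. Follow $\zeta_\theta$ to time $t_0$, and then the preimage under $\Psi$ of the straight segment to $\Psi p^-$. This path has length at least

$$2t(\Psi p^-)-Cn^{-2/3}\ge u(p)-\tfrac12An^{-2/3},$$

if $c_3$ is small and $A$ is large.

Apply Lemma 4.2(b), with $\lambda=A/4$, to the parts of this path before time $t_0/2$ and after time $t_0$. Both bounds hold with probability at least $\frac12$, independently of $I_\theta$. If also $I_\theta=1$, then $L(p^-)\ge k$, and so $Y_p\ge cA$.

Conditioning on $I_\theta=1$ does not increase the mean of the negative part of $Y_p$, again by Harris–FKG. Hence

$$\operatorname{Cov}(Y_p,I_\theta)\ge P(I_\theta=1)\,\big(\tfrac12cA-2E|Y_p|\big).$$

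By (5.3) and Lemma 4.2(c), this is bounded below when $A$ is large. □

For independent coordinates the variance has a limit. Write $g_\rho(\theta)=g(\rho e^\theta,\rho e^{-\theta})$ and

$$K(\rho,\rho')=\int_{\mathbb R}\operatorname{Cov}\big(\mathcal L(0,0;0,\rho),\mathcal L(0,0;\rho'v,\rho')\big)\,dv .$$

**Proposition 6.1.** *Assume* (C2), *that $f\equiv1$, that $g$ is continuous on the square, and that the measures placing mass $b_k$ at $k/2n$ converge vaguely on $(0,\infty)$ to a signed measure $\nu$. Then*

$$\sigma_N^2\to\iint\rho\rho'K(\rho,\rho')\Big[\int g_\rho g_{\rho'}\,d\theta\Big]\,d\nu(\rho)\,d\nu(\rho').$$

**Proof.** Let $k/2n\to\rho>0$ and $k'/2n\to\rho'>0$. Parametrize level $k$ by $p=(k/2n)(e^\theta,e^{-\theta})$. Then $dz=(k/2n)\cosh\theta\,d\theta$ and $u_t(p)=2\cosh\theta$.

Apply (4.1) in the frame which puts $p$ on the diagonal. By its uniformity, for almost every $\theta$,

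$$Y_p\cosh\theta-g(p)\,n^{-1/3}(L(p)-k)\to_p0.$$

For $p'$ at angle $\theta+n^{-1/3}v$ on level $k'$, the pair $n^{-1/3}(L(p)-k,\ L(p')-k')$ converges in law to

$$\big(\mathcal L(0,0;0,\rho),\ \mathcal L(0,0;\rho'v,\rho')+\rho'v^2\big).$$

The rays are straight, so $m\le C$ and $D(p,p')\ge c|v|$. By (5.3), (5.6) and dominated convergence, $n^{5/3}\operatorname{Cov}(V_k,V_{k'})$ tends to the stated integrand. This holds along all such sequences $k,k'$. The limit is therefore continuous and the convergence locally uniform. Lemma 5.3 disposes of the extreme levels. □

**Remark.** Centering at the mean is essential. Take $f\equiv g\equiv1$ and $c_{Nk}=1\{k\ge2\rho n\}$ with $0<\rho<1$. The same proof shows that $N^{1/3}(ET_N-\lim ET_N)$ tends to $2\rho^{4/3}\log(1/\rho)$ times the Tracy–Widom mean, which is not zero.

**7. Joint asymptotic normality.** Let $d=2$, assume (C1), and take finitely many statistics (1.1) satisfying (C2). The covariance matrix $\Sigma_N$ of the vector of their $T_N^*$ is bounded. The vector converges to $N(0,\Sigma)$ along any subsequence on which $\Sigma_N\to\Sigma$.

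Indeed, by Lemma 2.2 a linear combination reduces to a sum $\sum b_kV_k$ in which $g$ depends on $k$ and $N$ but is uniformly bounded. Section 5 used only the bound on $g$, so the Cramér–Wold device applies.

**8. Dimension six and higher.** Now let $f\equiv1$ on $[0,1]^d$ and $n=N^{1/d}$. Let $\Pi$ be a unit Poisson process on the positive orthant, and let $G(p)$ be the geometric mean of the coordinates of $p$. The bounds of Bollobás and Brightwell [5] on the mean and the concentration of $L$ give a constant $\gamma_d>0$ such that, for all $r$ and $\epsilon>0$,

$$\|L(p)-\gamma_dG(p)\|_r\le C(1+G(p))^{1/2+\epsilon}.\tag{8.1}$$

The *direction* of $p$ is $\vartheta(p)=(\log(p_i/G(p)))_{i\le d}$, a point of a hyperplane of dimension $d-1$. Put $\|q\|_p=G(p)\sum_iq_i/p_i$.

**Lemma 8.1.** *There are variables $\rho(p)\ge1$, depending on $p$ only through $\vartheta(p)$, with a common law having all moments finite, such that the following hold for $\Pi$ with at most two points added.*

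(a) *If $\rho\ge\rho(p)$, every chain in $\{\|q\|_p\le\rho\}$ has size at most $C\rho$. If $G(p)\ge\rho(p)$, then $|L(p)-\gamma_dG(p)|\le CG(p)^{0.52}$.*

(b) *If $q$ is on a longest chain to $p$ and $\|q\|_p\ge\rho(p)$, then $|\vartheta(q)-\vartheta(p)|\le\min(1,C\|q\|_p^{-0.24})$.*

**Proof.** A diagonal map of determinant one puts $p$ on the main diagonal. Then $\|q\|_p$ is the sum $\|q\|$ of the coordinates. By (8.1), a grid of mesh $\rho^{-d}$ and monotonicity, the bound

$$|L(q,q')-\gamma_dG(q'-q)|\le\rho^{0.52}\quad\text{for all }q\le q'\text{ in }[0,\rho]^d$$

fails with probability $O(\rho^{-r})$. Let $\rho(p)$ be the least power of 2, above a large constant $\rho_0$, from which on the bound holds at every power of 2. Two extra points alter $L$ by at most 2, so (a) follows.

For (b), choose points $q=q_0\le\dots\le q_l=p$ on the polygon whose norms double at each step, except that the last ratio is at most 2. We argue downward from $p$.

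Suppose $|\vartheta(q_{j+1})|\le1$, and let $a\in[0,1]^d$ be the coordinatewise ratio $q_j/q_{j+1}$. Additivity of $L$ along the polygon gives

$$1-G(a)-G(\mathbf 1-a)\le C\|q_j\|^{-0.48}.$$

By the arithmetic–geometric mean inequality, $G(\mathbf 1-a)\le1-d^{-1}\sum a_i$, and $G(a)$ is at most the average of $\sqrt{a_ia_{i'}}$ over $i<i'$. So the left side is at least $c\sum_{i<i'}(\sqrt{a_i}-\sqrt{a_{i'}})^2$. Since $\max a_i\ge\frac12$,

$$|\vartheta(q_j)-\vartheta(q_{j+1})|\le C\|q_j\|^{-0.24}.$$

For large $\rho_0$ these bounds sum to less than 1. This sustains the induction and proves (b). □

**Theorem 8.1.** *Let $d\ge6$ and $f\equiv1$. Let $g$ be bounded and measurable, and let $c_{Nk}=J(k/n)$, where $J$ has a bounded continuous derivative on $[0,\infty)$.*

(a) *There are constants $a_N$ for which $n(T_N-a_N)$ is tight.*

(b) *For each $\epsilon>0$ there are a constant $M$ and functions $\psi_N$ of the observations in $[0,M/n]^d$ such that $\limsup P(|nT_N-\psi_N|>\epsilon)\le\epsilon$.*

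(c) *Suppose $g\ge0$, $J'\ge0$ and $\int g\,J'(\gamma_dG)>0$. Then every subsequential limit law in* (a) *gives mass at least $c(k!)^{-d}$ to $[ck,\infty)$ for all large $k$. Consequently no affine normalization of $T_N$ converges to $N(0,1)$ along any subsequence.*

**Proof.** Put

$$S=\frac nN\sum_{p\in\Pi\cap[0,n]^d}J(L(p)/n)\,g(p/n),$$

and couple $\Pi/n$ with the sample as in Lemma 2.2. The largest rank $R$ in either sample has $\|R\|_r\le Cn$, by counting chains. Deleting $j$ random points lowers the sum of the surviving ranks by at most $jR$ in the mean. Since $j$ is of order $\sqrt N$ in $L^2$,

$$E|S-nT_N|\le Cn/\sqrt N\to0.$$

The two samples also agree in $[0,M/n]^d$ with probability tending to one. So it suffices to study $S$, and we take $a_N=ES/n$.

(a) The Poincaré inequality and the Mecke formula [14] give

$$\operatorname{Var}S\le E\sum_{q\in\Pi}[S(\Pi)-S(\Pi\setminus\{q\})]^2.$$

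Only points of $[0,n]^d$ contribute. Each difference is at most $C(n+R+D_q)/N$ in absolute value, where $D_q$ counts the other points of this cube all of whose longest chains contain $q$.

Expand $\sum D_q^2$ as a sum over pairs of such points. The diagonal pairs and the terms $n+R$ contribute $o(1)$. By the Mecke formula,

$$\operatorname{Var}S\le C\,E\,U(p,p')+o(1).\tag{8.2}$$

Here $p,p'$ are independent uniform points of $[0,n]^d$ added to $\Pi$, and $U(p,p')$ counts the points common to all longest chains to $p$ and to $p'$.

Suppose such a point $q$ has $\|q\|_p\ge\rho(p)$ and $\|q\|_{p'}\ge\rho(p')$. By Lemma 8.1(b), both norms are comparable with $G(q)$, and $|\vartheta(p)-\vartheta(p')|\le C\|q\|_p^{-0.24}$. So in every case

$$\min(\|q\|_p,\|q\|_{p'})\le\rho^*:=\rho(p)+\rho(p')+C|\vartheta(p)-\vartheta(p')|^{-25/6}.$$

Lemma 8.1(a) gives $U\le C\rho^*$. The law of $\vartheta(p)$ does not depend on $n$. It has a bounded density, being that of $d$ independent exponentials with their average subtracted, up to sign. Since $25/6<5\le d-1$, the mean of $\rho^*$ is finite and independent of $n$. Thus $\operatorname{Var}S$ is bounded.

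(b) Apply the Poincaré inequality conditionally on $\Pi\cap[0,M]^d$. Only common points outside that cube now enter (8.2). There are none unless $\rho^*\exp(|\vartheta(p)|+|\vartheta(p')|)>M$. By dominated convergence,

$$\lim_{M\to\infty}\limsup_{N\to\infty}\|S-E_{[0,M]^d}S\|_2=0 .$$

(c) Let $Q=[0,1]^d$ and $S^0=S(\Pi\setminus Q)$. Then $S^0$ has the law of $S$ conditioned on an event of probability $e^{-1}$. Hence $S^0\ge ES-C$ with probability at least $\frac34$.

Choose a compact set $\Gamma\subset(0,1]^d$ of positive measure on which $g\ge c$ and $J'(\gamma_dG)\ge c$. By Lemma 8.1, for $p\in n\Gamma$ all but $C\rho(p)$ points of a longest chain to $p$ have every coordinate greater than 1. Hence inserting any chain of $k$ points of $Q$ into $\Pi\setminus Q$ raises the rank of $p$ by at least $k-C\rho(p)$. For $p\in\Pi$ we compute $\rho(p)$ from $\Pi\setminus\{p\}$.

Fix a large $k$ and let $N\to\infty$. By the Mecke formula and Markov's inequality, with probability at least $\frac34$ there are at least $cN$ points $p\in\Pi\cap n\Gamma$ with $C\rho(p)\le k/2$. Their ranks in $\Pi\setminus Q$ are $\gamma_dG(p)+o(n)$, so the insertion raises each of their terms in $S$ by at least $ck/N$. No other term decreases, and the $k$ new terms total $o(1)$.

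Therefore, with probability at least $\frac12$, the configuration outside $Q$ is such that $S\ge ES+ck$ whenever $\Pi\cap Q$ is a chain of $k$ points. The latter event is independent of that configuration and has probability $e^{-1}(k!)^{-d}$. This proves the tail bound.

A law with this tail is neither degenerate nor normal. The final assertion follows from the convergence of types theorem. □

**9. Comparison with other results.** For $d=1$, Shorack [17] writes the statistic as an integral of a quantile process and shows that the extreme terms are negligible. Our (2.1) and Lemma 5.3 follow that plan. On the line, normality is inherited from the Gaussian limit of the quantile process. In the plane the local fluctuations are not Gaussian, as (4.1) shows, and normality comes from averaging along the layers. For $d\ge6$ the extreme observations cannot be made negligible by trimming, because they act through the ranks of all the others.

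The variational problem for longest chains under a general density is due to Deuschel and Zeitouni [10]. Calder, Esedoḡlu and Hero [6] proved the law of large numbers for Pareto ranks, and Cook and Calder [8] gave rates of convergence. Central limit theorems for the size of the first layer are known; see [1]. For uniform planar samples the limit law of one longest chain is due to Baik, Deift and Johansson [2], and the joint local limit to [9]. We know of no published limit law for (1.1) with $d\ge2$ and weights extending over the bulk of the layers.

Closest to Theorem 5.1 are the Gaussian limits for spatial averages of growth models, such as those of Chen and Pu [7] for the flat KPZ fixed point and of Balan, Chen and Wang [3] for the KPZ equation. Those models have spatial stationarity, and their characteristics are straight. Neither holds for a general density. Lemma 3.1 and the averaged bound (5.1) take the place of these properties.

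Several devices are borrowed. Deducing the position of a longest chain from bounds on its size goes back, for this model, to Johansson [13]. Uniform bounds related to Lemma 4.1 appear in Basu, Sidoravicius and Sly [4] and Hammond and Sarkar [11]. Lemma 8.1(b) adapts Newman's straightness argument [15]. The cumulant argument is Janson's [12], and (6.1) is in the spirit of Newman and Piza [16].
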